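# Non-monotone penalty parameters and escape from infeasible stationary points in line search exact penalty methods

Claude

*Autonomous unpublished manuscript*

**HIGHLIGHTS**

- We study which points a non-monotone penalty parameter makes reachable.
- The threshold is "bounded variation plus square summable".
- Under the stated assumptions, a randomized method almost surely avoids the infeasible outcome.
- Neither a monotone parameter nor scalar matrices can give this guarantee.
- The cost of leaving a neighborhood of an infeasible minimizer is bounded from both sides.

*MSC:* 65K05, 49M37, 90C30

*Keywords:* Nonlinear constrained optimization; Exact penalty methods; Non-monotone penalty parameter; Infeasible stationary points; Global convergence

**ABSTRACT**

The usual convergence theorems for exact penalty methods allow the iterates to end at an infeasible stationary point of a feasible problem. This paper shows that a non-monotone penalty parameter can remove that outcome. We consider SQP steps with an Armijo search on the Euclidean exact penalty function. There are at least two variables, and the iterates lie in a compact sublevel set of the violation whose convex hull contains no stationary point of the objective.

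If a bounded penalty sequence is the sum of a sequence of bounded variation and a square summable one, then strict local minimizers of the limiting penalty function trap the iterates. Otherwise, suitable matrices, bounded below only, make the iterates dense in the infeasible component in which they start. For a convergent sequence, the latter statement assumes isolated stationary points.

We then give a method that reverses the parameter by an arbitrarily small factor and draws a random matrix when a step fails to satisfy the linearized constraints. Assume that each component of the region contains a feasible point and that a slope condition holds on its outer boundary. Almost surely, either all limit points are KKT points or some limit point is feasible and violates MFCQ. Infeasible stationary points inside the region are not restricted. No polynomial running time is claimed.

## 1. Introduction

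We study line search exact penalty methods for the problem

$$\min\ f(x)\quad\text{s.t.}\quad c_i(x)\ge 0,\ i\in\mathcal I, \tag{1.1}$$

where $\mathcal I$ is finite and $f,c_i:R^n\to R$ are twice continuously differentiable.

The global convergence theory of sequential quadratic programming (SQP) has three outcomes. A method finds a KKT point, a feasible point where the Mangasarian–Fromovitz constraint qualification (MFCQ) fails, or an infeasible stationary point of the constraint violation. This list appears in Burke and Han [4], in the steering method of Byrd et al. [5], and in later work such as [11,12,18]. On a feasible problem the third outcome is a failure. It is usually excluded by assuming that such points do not exist, for example by extending MFCQ to infeasible points.

Most penalty methods never decrease their parameter. Decreasing it may cause cycling, as Chamberlain [6] showed, and safeguards that permit decreases are given in [2,14,17]. Chen and Dai [9] let the parameter be chosen afresh at each iteration, and accept steps by tests that do not involve it. They prove that the three usual outcomes are preserved. In their experiments the method also solves problems on which the monotone method stalls. This raises the question of the present paper: can a non-monotone parameter give a convergence theorem that is false for every monotone one?

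We prove that it can. Let $v$ be the Euclidean norm of the constraint violation. We assume that $n\ge2$, that the region $\{v\le v^{\max}\}$ is compact, and that $\nabla f\neq0$ on its convex hull. The last condition holds when the problem is written in epigraph form. There are three results.

1. Theorem 4.5 determines how much non-monotonicity matters. Suppose that a bounded penalty sequence has the form $a_k+b_k$ with $\sum|a_{k+1}-a_k|<\infty$ and $\sum b_k^2<\infty$. Then strict local minimizers trap the iterates for all uniformly positive definite matrices. For every other bounded sequence, suitable matrices make the iterates dense in a component of the infeasible region. If the sequence converges, this requires the stationary points of the limiting penalty function in that component to be isolated.
2. Theorem 5.4 removes the third outcome, with probability one, for a method that combines reversals of the parameter with random matrices. It needs a feasible point in each component of the region and a slope condition on the outer boundary. After a reformulation, these assumptions cover every polynomial program with a nonempty bounded feasible set. Proposition 6.1 shows that the theorem fails for every nondecreasing rule, whatever the matrices.
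3. Theorem 6.2 measures the cost of leaving a small ball around an isolated infeasible minimizer. If the parameter oscillates with amplitude $\delta$, the best matrices need $\Theta(\delta^{-2})$ iterations. Random matrices with a polynomially decaying density need $\exp(\delta^{-2+o(1)})$ iterations on average.

Feasible points can also be approached with probability one by random search [19] or annealing [15], and by homotopy under boundary conditions [10]. We do not claim to be faster than these methods. The new point is that ordinary penalty SQP steps suffice, although each of them decreases the current penalty function and there are no restarts. We know of no earlier theorem of this kind.

Several ideas have precedents. Oscillating weights or fields are used heuristically in strategic oscillation [13] and hysteretic optimization [21]. Sumi [20] proved that random damping removes the spurious attractors of Newton's method for complex polynomials in one variable. Studying the boundary of a reachable set is standard in control theory [16]. Lemma 4.1 is a form of the duality used in total variation denoising [7], and Theorem 4.5(a) adapts the capture theorem of [1].

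Section 2 states the algorithm and Section 3 shows that it is well defined. Section 4 treats prescribed penalty sequences, and Section 5 proves global convergence. Section 6 shows that the ingredients are needed and estimates the cost.

## 2. Description of algorithm

Let $c=(c_i)_{i\in\mathcal I}$, let $J$ be its Jacobian, and let $[z]^-=\max\{0,-z\}$ componentwise. Vector norms are Euclidean and matrix norms are spectral. Put

$$v(x)=\|[c(x)]^-\|,\qquad P(x,\sigma)=f(x)+\sigma v(x).$$

We use the Euclidean measure, as in [8], in place of the $l_1$ measure of [9]. It has a locally Lipschitz gradient wherever it is positive. Section 6 shows that this choice matters.

Define the convex models

$$m_x(d)=\|[c(x)+J(x)d]^-\|,\qquad \phi_{x,\sigma}(d)=\nabla f(x)^Td+\sigma m_x(d).$$

Fix $\mu>0$. For a symmetric matrix $B\succeq\mu I$, the search direction $d=d(x,\sigma,B)$ is the solution of

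$$\min_d\ \phi_{x,\sigma}(d)+\tfrac12d^TBd. \tag{2.1}$$

The predicted reduction is

$$\Delta(x,\sigma,B)=\phi_{x,\sigma}(0)-\phi_{x,\sigma}(d)-\tfrac12d^TBd,$$

and we write $\Delta(x,\sigma)=\Delta(x,\sigma,\mu I)$. The step length is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that

$$P(x+\alpha d,\sigma)\le P(x,\sigma)-\eta\alpha\Delta(x,\sigma,B), \tag{2.2}$$

$$v(x+\alpha d)<v^{\max}. \tag{2.3}$$

Test (2.2) is that of [5]. Test (2.3) is the bound on the violation used in [9], but here the bound is never reduced.

An iteration is called *regular* if $m_x(d)=0$, and *relaxed* otherwise. In a regular iteration, $d$ is the classical SQP direction.

**Line Search method with Non-monotone Penalty (LSNP)**

**Step 0.** Choose $x_0$, $v^{\max}>v(x_0)$, $s_0>0$, $\theta>1$ and $\eta,\beta\in(0,1)$. Set $\sigma_0=s_0$ and $k=0$.

**Step 1.** Choose $B_k\succeq\mu I$ and compute $d_k=d(x_k,\sigma_k,B_k)$.

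**Step 2.** Find $\alpha_k$ from (2.2) and (2.3). Set $x_{k+1}=x_k+\alpha_kd_k$.

**Step 3.** Update the penalty parameter.

- 3.1. If the iteration is regular, set $s_{k+1}=s_k$ and $\sigma_{k+1}=\sigma_k$.
- 3.2. (*Raise.*) If it is relaxed and $s_kv(x_{k+1})<1$, set $s_{k+1}=\sigma_{k+1}=\theta s_k$.
- 3.3. (*Reversal.*) Otherwise set $s_{k+1}=s_k$, and let $\sigma_{k+1}$ be the element of $\{s_k,\theta s_k\}$ different from $\sigma_k$.

**Step 4.** Set $k:=k+1$ and go to Step 1.

**Remark.** We call $s_k$ the *level*. It increases only at nearly feasible points. Elsewhere, relaxed iterations move the parameter up and down by the factor $\theta$, which may be arbitrarily close to one. The exactness threshold need not be known.

## 3. Well definedness

Let $\Omega=\{x: v(x)\le v^{\max}\}$.

**Assumption A.**

- **A1** $n\ge2$, the functions $f,c_i$ are twice continuously differentiable, and $\Omega$ is compact.
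- **A2** $\nabla f\ne0$ on the convex hull of $\Omega$.
- **A3** Every connected component of $\{v<v^{\max}\}$ contains a feasible point, and $s_0\|\nabla v\|>\|\nabla f\|$ wherever $v=v^{\max}$.

A1 is assumed throughout. Let $G$ bound $\|\nabla f\|$ and $\|J\|$ on the convex hull of $\Omega$. Let $L$ be a Lipschitz constant of $\nabla f$ and $J$ on that set. For $x,x+d\in\Omega$,

$$|v(x+d)-m_x(d)|\le\tfrac L2\|d\|^2,\qquad |P(x+d,\sigma)-f(x)-\phi_{x,\sigma}(d)|\le\tfrac{(1+\sigma)L}2\|d\|^2. \tag{3.1}$$

The same estimates hold on any bounded set with a larger $L$. A point $x$ is *stationary* for $P(\cdot,\sigma)$ if all directional derivatives at $x$ are nonnegative.

**Lemma 3.1.** *Let $x\in\Omega$, $\sigma>0$, $B\succeq\mu I$ and $d=d(x,\sigma,B)$.*

*(a) We have $\frac\mu2\|d\|^2\le\Delta(x,\sigma,B)$ and*

$$\frac{\mu}{\|B\|}\Delta(x,\sigma)\le\Delta(x,\sigma,B)\le\Delta(x,\sigma)\le\sigma v(x)+\frac{G^2}{2\mu}.$$

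*(b) The functions $d$ and $\Delta$ are continuous. For $B'\succeq\mu I$ we have $\|d(x,\sigma,B')-d\|\le\|B'-B\|\,\|d\|/\mu$.*

*(c) If $B\succeq tI$ with $t>0$, then $\|d\|\le(1+\sigma)G/t$. If $v(x)>0$, then $t\,d(x,\sigma,tI)\to-\nabla P(x,\sigma)$ as $t\to\infty$.*

*(d) $\Delta(x,\sigma)=0$ if and only if $x$ is stationary for $P(\cdot,\sigma)$. A feasible stationary point is a KKT point of (1.1).*

**Proof.** Write $\phi=\phi_{x,\sigma}$.

(a) The first inequality follows from strong convexity. For the lower bound in the display, insert $(\mu/\|B\|)\,d(x,\sigma,\mu I)$ in (2.1) and use the convexity of $\phi$. The upper bounds follow from $B\succeq\mu I$ and $\phi(d)\ge-G\|d\|$.

(b) Continuity follows from uniform strong convexity. Let $d'=d(x,\sigma,B')$. Since $-Bd\in\partial\phi(d)$ and $-B'd'\in\partial\phi(d')$, monotonicity gives $(B'd'-Bd)^T(d'-d)\le0$. This implies the estimate.

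(c) Subgradients of $\phi$ have norm at most $(1+\sigma)G$. If $v(x)>0$, then $\phi$ is continuously differentiable near $0$ and $\nabla\phi(0)=\nabla P(x,\sigma)$. Both claims now follow from $-Bd\in\partial\phi(d)$.

(d) By (3.1), both conditions are equivalent to $0\in\partial\phi(0)$. At a feasible point,

$$\partial m_x(0)=\{-J(x)^Ty:\ y\ge0,\ \|y\|\le1,\ y^Tc(x)=0\},$$

which gives the KKT conditions. □

**Lemma 3.2.** *Let $v(x)<v^{\max}$.*

*(a) The line search terminates. For every real $a$, the new point $x^+=x+\alpha d$ satisfies*

$$P(x^+,a)\le P(x,a)-\frac\eta2\alpha\Delta(x,\sigma,B)+\frac{G^2}{\eta\mu}(\sigma-a)^2. \tag{3.2}$$

*(b) For each $Y_1>0$ there is $\bar\alpha\in(0,1]$, independent of $x,\sigma,B$, with the following property. If $\Delta(x,\sigma)\le Y_1$ and $0<\alpha\le\bar\alpha/(1+\sigma)$, then (2.2) holds. If also $m_x(d)=0$, then (2.3) holds.*

**Proof.** We begin with (b). Lemma 3.1(a) gives $\|d\|^2\le2Y_1/\mu$. Hence (3.1) holds along the step with a constant $L'$ that depends only on $Y_1$ and the problem. By convexity of $\phi_{x,\sigma}$,

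$$P(x+\alpha d,\sigma)-P(x,\sigma)\le-\alpha\Big(1-\frac{(1+\sigma)L'\alpha}{\mu}\Big)\Delta(x,\sigma,B).$$

If $m_x(d)=0$, then $v(x+\alpha d)\le(1-\alpha)v(x)+\alpha^2L'Y_1/\mu$. These two estimates prove (b).

Test (2.3) holds for all small $\alpha$ by continuity, so the search terminates. By (2.2),

$$P(x^+,a)\le P(x,a)-\eta\alpha\Delta(x,\sigma,B)+G|\sigma-a|\,\|x^+-x\|.$$

The last term is at most $\frac{\eta\mu}4\|x^+-x\|^2+\frac{G^2}{\eta\mu}(\sigma-a)^2$. Since $\frac\mu2\|x^+-x\|^2\le\alpha\Delta(x,\sigma,B)$, we obtain (3.2). □

Given an upper bound $\bar\sigma$ on the penalty parameter, put $\Lambda=\max\{\mu,(1+\bar\sigma)L\}$. A step $d=d(x,\sigma,B)$ from $x\in\Omega$ is called *admissible* if

$$B\succ\Lambda I,\qquad m_x(d)>0,\qquad 0<v(x+d)<v^{\max}.$$

By (3.1), an admissible step is accepted with $\alpha=1$. It gives a relaxed iteration. Admissibility persists under small changes of $x\in\Omega$ and $B$.

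The next lemma says that every short displacement with enough descent is such a step.

**Lemma 3.3.** *Let $0<v(p)<v^{\max}$ and $\bar\sigma>0$. There are a ball $U\subset\{0<v<v^{\max}\}$ centered at $p$ and a constant $K>0$ such that $m_x(x'-x)>0$ for all $x,x'\in U$, and the following holds. If $x\ne x'$ lie in $U$, $0<\sigma\le\bar\sigma$, and*

$$P(x',\sigma)\le P(x,\sigma)-K\|x'-x\|^2, \tag{3.3}$$

*then $x'-x$ is an admissible step for some $B\succeq2\Lambda I$ with $\|B\|=O(\|x'-x\|^{-2})$.*

**Proof.** Write $e=x'-x$ and $\phi=\phi_{x,\sigma}$. If $U$ is small, then $c(x)$ and $c(x)+J(x)e$ lie in a ball around $c(p)$ on which $z\mapsto\|[z]^-\|$ is positive and has a Lipschitz gradient. Thus $m_x(e)>0$, and $\|\nabla\phi(e)-\nabla\phi(0)\|\le L_1\|e\|$ with a uniform constant $L_1$.

Put $K=3\Lambda+L_1$. Convexity, (3.1) and (3.3) give

$$\nabla\phi(0)^Te\le\phi(e)-\phi(0)\le-(K-\Lambda/2)\|e\|^2.$$

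Therefore $w=-\nabla\phi(e)-2\Lambda e$ satisfies $w^Te\ge\frac\Lambda2\|e\|^2$. The matrix

$$B=2\Lambda I+\frac{ww^T}{w^Te}$$

satisfies $Be=-\nabla\phi(e)$, so $e$ solves (2.1). The bound on $\|B\|$ holds because $w$ is bounded. □

## 4. Reachable points

In this section A1 and A2 hold, and a sequence $\sigma_k\in[\underline\sigma,\bar\sigma]\subset(0,\infty)$ is prescribed. A *run* is a sequence produced by Steps 1 and 2 with these parameters and arbitrary matrices $B_k\succeq\mu I$. Define

$$\mathcal S=\Big\{\{a_k+b_k\}:\ \sum_k|a_{k+1}-a_k|<\infty,\ \sum_kb_k^2<\infty\Big\}.$$

Membership in $\mathcal S$ depends only on the tail of a sequence. Bounded monotone sequences belong to $\mathcal S$. Every member of $\mathcal S$ converges and has square summable differences. Thus $2+(-1)^k(k+1)^{-\gamma}$, with $\gamma\ge0$, belongs to $\mathcal S$ exactly when $\gamma>1/2$.

**Lemma 4.1.** *Suppose that $\{\sigma_k\}\notin\mathcal S$. For every index $N$ and all $r,K_1,h>0$ there are $N'>N$ and $y_N,\dots,y_{N'}\in[-r,r]$ such that*

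$$\sum_{k=N}^{N'-1}\big[\sigma_k(y_k-y_{k+1})-K_1(y_k-y_{k+1})^2\big]>h. \tag{4.1}$$

**Proof.** Suppose not. For each $N'$, maximize the sum subject to $|y_k|\le r$ and $y_N=y_{N'}=0$. At the maximizer put $b_k=2K_1(y_k-y_{k+1})$ and $a_k=\sigma_k-b_k$.

For $N<k<N'$, the derivative of the sum with respect to $y_k$ is $a_k-a_{k-1}$. Optimality gives $(a_k-a_{k-1})y_k=r|a_k-a_{k-1}|$. Summation by parts shows that the maximum equals

$$r\sum_{k=N+1}^{N'-1}|a_k-a_{k-1}|+\frac1{4K_1}\sum_{k=N}^{N'-1}b_k^2 .$$

This is at most $h$. Let $N'\to\infty$ along a diagonal subsequence on which each $b_k$ converges. The limits satisfy the same bound with infinite sums. Hence $\{\sigma_k\}\in\mathcal S$, a contradiction. □

For the next three lemmas, suppose that $\{\sigma_k\}\notin\mathcal S$. Let $D$ be a connected component of $\{0<v<v^{\max}\}$. Fix a starting index and a starting point in $D$. A point is *reachable* if it is obtained by finitely many admissible steps with all iterates in $D$. Let $M$ be the closure in $D$ of the reachable points, and let $\partial M$ be its boundary in $D$.

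By Lemma 3.1(c), the choice $B=tI$ with large $t$ gives an admissible step that is as short as we wish. We can therefore *wait* in any neighborhood of a reachable point until any prescribed later index.

**Lemma 4.2.** *Let $\sigma^*$ be a cluster point of $\{\sigma_k\}$ and $P^*=P(\cdot,\sigma^*)$. If $p\in\partial M$ and $\nabla P^*(p)\ne0$, then $M$ coincides with $\{P^*\le P^*(p)\}$ near $p$.*

**Proof.** Take $U$ and $K$ from Lemma 3.3. Choose $C^1$ coordinates with first coordinate $P^*$ that map a neighborhood $V\subset U$ of $p$ onto an open cube and have a Lipschitz inverse. We claim that

$$x\in M\cap V,\quad x'\in V,\quad P^*(x')<P^*(x)\quad\Longrightarrow\quad x'\in M. \tag{4.2}$$

After moving $x$ slightly, we may assume that it is reachable. Divide the coordinate segment from $x$ to $x'$ into $l$ equal parts, with end points $w_0,\dots,w_l$. On each part $P^*$ falls by a fixed multiple of $1/l$, while $\|w_{j+1}-w_j\|^2=O(l^{-2})$.

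Fix $l$ so large that (3.3) holds strictly for every pair $(w_j,w_{j+1})$ with $\sigma=\sigma^*$. It still holds when $w_j$ and $\sigma^*$ are perturbed slightly. Wait near $w_j$ until $\sigma_k$ is close enough to $\sigma^*$, and then step to $w_{j+1}$. This proves (4.2).

Since $M$ is closed in $D$, (4.2) shows that it contains $V\cap\{P^*\le P^*(p)\}$. If it contained any other point of $V$, then (4.2) would make $p$ an interior point of $M$. □

**Lemma 4.3.** *At every $p\in\partial M$, the vectors $\nabla f(p)$ and $\nabla v(p)$ are linearly dependent.*

**Proof.** Suppose that they are independent, and let $\sigma^*$ be a cluster point of $\{\sigma_k\}$. By Lemma 4.2 there is a neighborhood $V\subset U$ of $p$ such that $P^*\le P^*(p)$ on $M\cap V$. We construct a reachable point that violates this inequality.

Choose coordinates $(\xi,y,z)$ centered at $p$, with $\xi=f-f(p)$ and $y=v-v(p)$. Let them range over a cube of half-width $h$ whose preimage lies in $V$. Let $\ell$ be a Lipschitz constant of the inverse map. Put

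$$K_1=K\ell^2\big(1+(\bar\sigma+1)^2\big),\qquad \omega=2r(\bar\sigma+1),$$

where $r\le1/(2K_1)$ is a small positive number.

At iteration $k$ consider the move

$$(\xi,y,z)\mapsto(\xi-\sigma_ke-K_1e^2,\ y+e,\ z),\qquad 0<|e|\le2r. \tag{4.3}$$

It changes $\xi$ by at most $(\bar\sigma+1)|e|\le\omega$, and it reduces $P(\cdot,\sigma_k)$ by exactly $K_1e^2$. By the choice of $K_1$ it satisfies (3.3). Hence it is admissible as long as both points lie in the cube.

By waiting, we can occupy the cube of half-width $r$ at any prescribed index beyond some $N$. Take $y_N,\dots,y_{N'}$ from Lemma 4.1, and let $S_j$ be the sum in (4.1) taken over $N\le k<j$. Let $i$ minimize $S_j$ over $N\le j\le N'$. Since $S_{N'}-S_i>h$, there is a first $l>i$ with $S_l-S_i\ge h/2$. Then

$$0\le S_j-S_i\le h/2+\omega\qquad(i\le j\le l).$$

Occupy the small cube at index $i$, and replace $y_i$ by the actual $y$-coordinate. Perturb $y_{i+1},\dots,y_l$ slightly within $[-r,r]$ so that consecutive terms differ. Apply (4.3) with $e=y_{k+1}-y_k$ for $i\le k<l$.

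The resulting coordinate $\xi_j$ differs from $S_j-S_i$ by at most $r+3\omega$. For small $r$, all points therefore lie in the large cube. The last one satisfies

$$P^*(x_l)-P^*(p)=\xi_l+\sigma^*y_l\ge h/2-r-3\omega-\bar\sigma r>0.$$

This is the required contradiction. □

**Lemma 4.4.** *If $\sigma_k$ converges to some $\sigma^*$, assume that the stationary points of $P(\cdot,\sigma^*)$ in $D$ are isolated. Then $M=D$.*

**Proof.** Let $Z$ be the set of points of $D$ that are stationary for $P(\cdot,\sigma^*)$ for every cluster point $\sigma^*$. If there are two cluster points, then $\nabla f=0$ on $Z$, so $Z$ is empty by A2. In all cases $Z$ is discrete and closed in $D$.

*Local form of the boundary.* Let $p\in\partial M\setminus Z$. By Lemma 4.2, near $p$ the set $\partial M$ is a regular level hypersurface of some $P^*$. By Lemma 4.3 and A2, $\nabla P^*$ is a nonzero multiple of $\nabla f$ on it. So $f$ is locally constant on this hypersurface. It follows that

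$$\text{near }p,\quad M=\{f\le f(p)\}\quad\text{or}\quad M=\{f\ge f(p)\}. \tag{4.4}$$

*Continuation.* Suppose that such a point $p$ exists. We treat the first case of (4.4), the second being symmetric. Let $\Gamma$ be the connected component of $\{x\in R^n:f(x)=f(p)\}$ containing $p$. Let $\Gamma_0$ consist of the points $q\in\Gamma\cap D$ such that $v(q)=v(p)$ and $M=\{f\le f(p)\}$ near $q$.

Near a point of $\Gamma_0$, the set $\Gamma$ is a hypersurface contained in $\partial M$. By Lemma 4.3, $v$ is locally constant on it. Hence $\Gamma_0$ is open in $\Gamma$.

Let $q$ be a limit of points of $\Gamma_0$. Then $v(q)=v(p)$, so $q\in D$. Take a coordinate cube around $q$ in $D$, with first coordinate $f$, that contains no point of $Z$ other than possibly $q$.

Consider a slice $\{f=t\}$ of this cube with $t\ne f(p)$. By (4.4), its intersection with $\partial M$ is both open and closed in the slice. The slice is connected, so it either lies in $M$ or is disjoint from $M$.

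The cube contains a point of $\Gamma_0$. Therefore the slices with $t$ slightly below $f(p)$ lie in $M$, and those with $t$ slightly above $f(p)$ are disjoint from $M$. As $M$ is closed in $D$, we get $q\in\Gamma_0$.

Thus $\Gamma_0=\Gamma$, and $\Gamma\subset\Omega$ is a compact connected hypersurface without boundary. Since $n\ge2$, the Jordan–Brouwer theorem shows that it bounds a nonempty bounded open set. This set lies in the convex hull of $\Omega$. The function $f$ is constant on its boundary and so has a stationary point inside. This contradicts A2.

*Conclusion.* We have shown that $\partial M\subset Z$. Since $D\setminus Z$ is connected and dense in $D$, it remains to find a point of $M\setminus Z$. If the starting point is not in $Z$, we are done. Otherwise the iterate does not move until the first $k$ with $\sigma_k\ne\sigma^*$, and such a $k$ exists because $\{\sigma_k\}\notin\mathcal S$. At that index,

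$$\nabla P(x_k,\sigma_k)=(1-\sigma_k/\sigma^*)\nabla f(x_k)\ne0.$$

A sufficiently short admissible step then leaves $Z$. □

We can now state the first main result.

**Theorem 4.5.** *Suppose that A1 and A2 hold and that $\sigma_k\in[\underline\sigma,\bar\sigma]\subset(0,\infty)$.*

*(a) Let $\{\sigma_k\}\in\mathcal S$, with limit $\sigma^*$. Then $P(x_k,\sigma^*)$ converges along every run. Moreover, let $x^*$ be a strict local minimizer of $P(\cdot,\sigma^*)$ with $v(x^*)<v^{\max}$. For every neighborhood $U$ of $x^*$ there are a neighborhood $V$ of $x^*$ and an index $N$ such that every run with $x_k\in V$ for some $k\ge N$ remains in $U$ afterwards.*

*(b) Let $\{\sigma_k\}\notin\mathcal S$, and let $D$ be a component of $\{0<v<v^{\max}\}$. If $\sigma_k\to\sigma^*$, assume that the stationary points of $P(\cdot,\sigma^*)$ in $D$ are isolated. Then from every point of $D$ there is a run of admissible steps that stays in $D$ and is dense in $D$.*

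**Proof.** (a) Write $\sigma_k=a_k+b_k$ as in the definition of $\mathcal S$, and put $P^*=P(\cdot,\sigma^*)$. By (3.2),

$$P(x_{k+1},a_{k+1})\le P(x_k,a_k)+\frac{G^2}{\eta\mu}b_k^2+v^{\max}|a_{k+1}-a_k|.$$

The error terms are summable, $a_k\to\sigma^*$, and $\Omega$ is compact. Hence $P^*(x_k)$ converges. There are also numbers $\epsilon_N\to0$, independent of the run, such that

$$P^*(x_l)\le P^*(x_k)+\epsilon_N\qquad(l\ge k\ge N). \tag{4.5}$$

We may take $U\subset\Omega$ to be a closed ball of radius $R$ on which $x^*$ is the unique minimizer of $P^*$. Since $\Delta(x^*,\sigma^*)=0$, Lemma 3.1 gives $r\in(0,R)$ and $N$ such that $\|d_k\|\le R-r$ whenever $k\ge N$ and $\|x_k-x^*\|<r$. This holds for all matrices.

Let $h>0$ be the minimum of $P^*-P^*(x^*)$ on the shell $r\le\|x-x^*\|\le R$. Increase $N$ so that $\epsilon_N<h/2$, and set

$$V=\{x:\ \|x-x^*\|<r,\ P^*(x)<P^*(x^*)+h/2\}.$$

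After visiting $V$ at an index $k\ge N$, a run cannot enter the shell by (4.5). Its steps are too short to cross the shell.

(b) Lemma 4.4 applies to every starting point and starting index. Use it repeatedly to visit each member of a countable base of $D$. □

## 5. Global convergence

The matrices in Theorem 4.5(b) are chosen with knowledge of the problem. We now return to LSNP and show that a blind random choice is enough. Let $\mathcal F_k$ be the history before $B_k$ is chosen.

**Assumption B.** There is $\bar\mu$ such that $E(\|B_k\|\mid\mathcal F_k)\le\bar\mu$ for all $k$. If $k=0$ or iteration $k-1$ is relaxed, then $B_k$ is drawn, independently of the past, from a fixed law $\nu$. This law gives positive mass to every nonempty open set of symmetric matrices $B\succ\mu I$.

One such law is that of $\mu I+WW^T$, where $W$ is an $n\times n$ standard Gaussian matrix. After a regular iteration, any matrix with $\mu I\preceq B_k\preceq\bar\mu I$ may be used, such as a safeguarded quasi-Newton matrix.

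Assumptions A and B hold in Lemmas 5.1–5.3. Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on $\Omega$.

**Lemma 5.1.** *Almost surely, only finitely many reversals occur at each level.*

**Proof.** Fix a level $s\ge s_0$. After a reversal at this level, the pair $(x_k,\sigma_k)$ lies in the compact set

$$\mathcal K=\{x:\ 1/s\le v(x)\le v^{\max}\}\times\{s,\theta s\}.$$

Take $(x,\sigma)\in\mathcal K$, and prescribe the sequence that starts with $\sigma$ and alternates between $s$ and $\theta s$. It does not converge, so Theorem 4.5(b) applies without any assumption on stationary points.

We claim that finitely many admissible steps lead from $x$ to $\{v<1/s\}$. If $v(x)=v^{\max}$, then A3 gives $\nabla v(x)^T\nabla P(x,\sigma)>0$. By Lemma 3.1(c), a first step with $B=tI$ and large $t$ enters $\{0<v<v^{\max}\}$. So we may assume that $x$ lies in a component $D$ of this set.

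By A3, $D$ is a proper subset of a component of $\{v<v^{\max}\}$. It therefore has a boundary point in that component, and this point must be feasible. Hence $D$ meets $\{v<1/s\}$, and Theorem 4.5(b) proves the claim.

By continuity, the steps remain admissible and end in $\{v<1/s\}$ when $x$ and the finitely many matrices vary in small neighborhoods. All these iterations are relaxed. So LSNP does alternate the parameter and draw from $\nu$, until a raise occurs. Each of the matrix neighborhoods has positive mass.

A finite cover of $\mathcal K$ now gives $N$ and $\pi>0$ with the following property. After any reversal at level $s$, a raise occurs within $N$ iterations with conditional probability at least $\pi$. The probability of more than $jN$ reversals at level $s$ is therefore at most $(1-\pi)^j$. There are countably many levels, so the result follows. □

**Lemma 5.2.** *For each $Y>0$ there is a constant $C_Y$ with the following property. Let $\sigma>0$, and let $\tau$ be a stopping time such that $\sigma_\tau=\sigma$ and $P(x_\tau,\sigma)\le f_{\min}+Y$ whenever $\tau<\infty$. Let $\chi_k$ be the indicator of the event that $k\ge\tau$ and iterations $\tau,\dots,k-1$ are regular. If $\chi_k=1$, then*

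$$\sigma v(x_k)\le Y,\qquad\Delta(x_k,\sigma)\le Y_1:=Y+\frac{G^2}{2\mu}.$$

*Moreover,*

$$E\sum_k\chi_k\Delta(x_k,\sigma)\le C_Y(1+\sigma).$$

**Proof.** While $\chi_k=1$, the parameter equals $\sigma$ and $P(x_k,\sigma)$ does not increase. Together with Lemma 3.1(a), this gives the first two bounds. The total decrease over these iterations is at most $Y$.

Suppose that $\chi_k=1$, iteration $k$ is regular, and $\|B_k\|\le2\bar\mu$. By Lemmas 3.1(a) and 3.2(b), the decrease at this iteration is at least

$$\frac{\eta\beta\bar\alpha\mu}{2\bar\mu(1+\sigma)}\,\Delta(x_k,\sigma).$$

At most one iteration with $\chi_k=1$ is relaxed. Hence

$$\sum_k\chi_k\,1_{\{\|B_k\|\le2\bar\mu\}}\,\Delta(x_k,\sigma)\le Y_1+\frac{2\bar\mu(1+\sigma)Y}{\eta\beta\bar\alpha\mu}.$$

The variable $\chi_k\Delta(x_k,\sigma)$ is $\mathcal F_k$-measurable. Markov's inequality gives $\Pr(\|B_k\|\le2\bar\mu\mid\mathcal F_k)\ge1/2$. Taking expectations finishes the proof. □

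Recall that MFCQ holds at a feasible point $x$ if some unit vector $u$ satisfies $\nabla c_i(x)^Tu>0$ for all active $i$. Let $F_0$ be the set of feasible points where it fails. This set is compact and may be empty.

**Lemma 5.3.** *Let $U$ be an open set containing $F_0$. Almost surely, if $s_k\to\infty$, then $x_k\in U$ infinitely often.*

**Proof.** There are $\epsilon_0,\gamma,t_0>0$ such that every $x\in\Omega\setminus U$ with $v(x)\le\epsilon_0$ has a unit vector $u$ with

$$c_i(x)+t\nabla c_i(x)^Tu\ge\gamma t-[c_i(x)]^-\qquad(i\in\mathcal I,\ 0\le t\le t_0). \tag{5.1}$$

Indeed, near a feasible point outside $U$, this follows from MFCQ for the active constraints and from continuity for the others. Finitely many such neighborhoods cover the feasible points outside $U$. For small $\epsilon_0$ they also cover $\{x\in\Omega\setminus U:v(x)\le\epsilon_0\}$.

Let $\sigma=\theta^js_0$ with $j\ge1$, and let $\tau$ be the first index with $s_\tau=\sigma$. If $\tau<\infty$, Step 3.2 gives $\sigma_\tau=\sigma$ and $\sigma v(x_\tau)<\theta$. So Lemma 5.2 applies with $Y=f_{\max}-f_{\min}+\theta$. Take $j$ so large that

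$$Y/\sigma\le\epsilon_0,\qquad\gamma\sigma\ge2G,\qquad4Y_1/(\gamma\sigma)\le t_0.$$

Suppose that $\chi_k=1$, $x_k\notin U$, and iteration $k$ is relaxed. Drop the index $k$ and write $\Delta=\Delta(x,\sigma)$. The vector

$$\lambda=\sigma[c+Jd]^-/m_x(d)$$

is nonnegative and has norm $\sigma$. By the optimality condition for (2.1), $d$ minimizes

$$e\mapsto\nabla f^Te+\tfrac12e^TBe-\lambda^T(c+Je).$$

The minimum value is $\sigma v-\Delta(x,\sigma,B)\ge\sigma v-\Delta$.

By (5.1), $\lambda^T(c+tJu)\ge\gamma\sigma t-\sigma v$. Inserting $e=tu$ therefore gives

$$\Delta\ge(\gamma\sigma-G)t-\tfrac12\|B\|t^2\ge\tfrac12\gamma\sigma t-\tfrac12\|B\|t^2\qquad(0\le t\le t_0).$$

Thus $\Delta>0$. The choice $t=4\Delta/(\gamma\sigma)$ yields $\|B\|\Delta\ge\gamma^2\sigma^2/8$.

Let $A_j$ be the event that some iteration with $\chi_k=1$ and $x_k\notin U$ is relaxed. Markov's inequality and Lemma 5.2 give

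$$\Pr(A_j)\le\frac{8\bar\mu}{\gamma^2\sigma^2}\,E\sum_k\chi_k\Delta(x_k,\sigma)\le\frac{8\bar\mu C_Y(1+\sigma)}{\gamma^2\sigma^2}.$$

These bounds are summable in $j$. By the Borel–Cantelli lemma, almost surely only finitely many $A_j$ occur.

If $s_k\to\infty$, every level has a first relaxed iteration. For all large levels, that iteration must start in $U$. □

The second main result follows.

**Theorem 5.4.** *Suppose that Assumptions A and B hold, and let $\theta>1$ be arbitrary. From every starting point with $v(x_0)<v^{\max}$, LSNP almost surely has one of the following outcomes.*

*(a) All but finitely many iterations are regular, $\sigma_k$ is eventually constant, and every limit point of $\{x_k\}$ is a KKT point of (1.1).*

*(b) $\sigma_k\to\infty$, and $\{x_k\}$ has a feasible limit point at which MFCQ fails.*

*In particular, if MFCQ holds at all feasible points, then (a) holds almost surely.*

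**Proof.** By Lemma 5.1, almost surely either $s_k\to\infty$ or only finitely many iterations are relaxed.

In the first case, apply Lemma 5.3 to the $1/i$-neighborhoods of $F_0$ for $i=1,2,\dots$. These sets are empty if $F_0$ is empty. We obtain (b).

In the second case, there are $N$ and $\sigma$ such that all iterations $k\ge N$ are regular and have $\sigma_k=\sigma$. There are countably many possible pairs $(N,\sigma)$. For each pair, apply Lemma 5.2 with $Y=f_{\max}-f_{\min}+\sigma v^{\max}$, taking $\tau=N$ if $\sigma_N=\sigma$ and $\tau=\infty$ otherwise. It follows that $\Delta(x_k,\sigma)\to0$ almost surely in this case.

Lemma 3.1(a) then gives $d_k\to0$. Hence, for $k\ge N$,

$$v(x_k)=m_{x_k}(0)-m_{x_k}(d_k)\le G\|d_k\|\to0.$$

By Lemma 3.1(b) and (d), every limit point is a KKT point. □

For polynomial data, Assumption A can always be arranged when the feasible set is nonempty and bounded.

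**Corollary 5.5.** *Let $f$ and $c_i$ be polynomials. Suppose that the feasible set of (1.1) is nonempty and bounded. Choose $R$ such that $\|x\|^2+f(x)^2<R^2$ on that set, and consider*

$$\min\ t\quad\text{s.t.}\quad c(x)\ge0,\quad t-f(x)\ge0,\quad R^2-\|x\|^2-t^2\ge0. \tag{5.2}$$

*For every $s_0>0$, problem (5.2) satisfies Assumption A for all sufficiently large $v^{\max}$. If MFCQ holds at all feasible points of (1.1), and LSNP is applied to (5.2) with such a bound under Assumption B, then almost surely every limit point of the $x$-iterates is a KKT point of (1.1).*

**Proof.** Write $w=(x,t)$, and let $v$ be the violation of (5.2). A1 holds because $v(w)\ge\|w\|^2-R^2$. A2 holds because the objective is $t$.

Suppose that the semialgebraic set $\{w:v(w)>0,\ s_0\|\nabla v(w)\|\le1\}$ is unbounded. By semialgebraic choice [3], it contains a semialgebraic curve $w(r)$ with $\|w(r)\|=r$ for large $r$. The Puiseux expansion of this curve shows that $w'(r)$ is bounded for large $r$. Then $v(w(r))=O(r)$, which contradicts the quadratic growth of $v$.

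So this set and the feasible set lie in one closed ball. Let $v^{\max}$ exceed the maximum of $v$ on the ball. The slope condition in A3 follows. Each component of $\{v<v^{\max}\}$ contains a local minimizer of $v$, and therefore meets the ball. Hence there is only one component, and A3 holds.

If the last constraint of (5.2) is active at a feasible point, then $t>|f(x)|$. The $t$-component of the KKT equation cannot hold there. Consequently, at a KKT point of (5.2), the multiplier of $t-f(x)\ge0$ is one and $x$ is a KKT point of (1.1).

Finally, let $u$ be an MFCQ direction for (1.1) at $x$, and let $\epsilon>0$ be small. If the last constraint is active, $(\epsilon u,-1)$ gives an MFCQ direction for (5.2). Otherwise $(\epsilon u,1)$ does. Theorem 5.4 now applies. □

## 6. Difficult situations

We first show that Theorem 5.4 needs both the reversals and the freedom in the matrices. Write $x=(x^{(1)},x^{(2)})\in R^2$ and $\psi_a(x)=(\max\{0,\|x\|^2-a\})^3$. Consider

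$$\min\ x^{(1)}\quad\text{s.t.}\quad\psi_{25}(x)-1\pm x^{(j)}\ge0\ \ (j=1,2),\qquad1-\psi_{99}(x)\ge0. \tag{6.1}$$

**Proposition 6.1.** *Start at the origin with $\sigma_0\ge2$ and $v^{\max}=26$. Under Assumption B, almost surely every limit point of LSNP is a KKT point of (6.1). In contrast, Steps 1 and 2 give $v(x_k)\ge2$ for all $k$ in each of the following cases:*

*(a) $\sigma_k$ is nondecreasing, and the positive definite matrices $B_k$ are arbitrary;*

*(b) $\sigma_k\ge2$ is arbitrary, and each $B_k$ is a positive multiple of the identity.*

**Proof.** Let $\hat v(x)$ be the Euclidean violation of the four affine constraints $-1\pm x^{(j)}\ge0$. It is convex and even, and

$$\max\{2,\|x\|\}\le\hat v(x)\le(4+2\|x\|^2)^{1/2}.$$

For $\|x\|\le10$ we have $v\le\hat v<26$. For $\|x\|\ge10$ we have $v=\psi_{99}-1$. So $\Omega=\{\|x\|^2\le102\}$, and Assumption A holds.

Feasible points satisfy $26\le\|x\|^2\le100$. At such points the first four constraints have positive derivative in the direction $x$. On the circle $\|x\|=10$ only the last constraint is active, and its gradient is nonzero. Thus MFCQ holds, and Theorem 5.4 gives the first statement.

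If $\|x\|\le4$, then $v(x)=\hat v(x)\ge2$ and $m_x(d)=\hat v(x+d)$. It suffices to show that the iterates stay in this disc. Put

$$Q(x,\sigma)=\frac{x^{(1)}+\sigma\hat v(x)}{\sigma-1}=\hat v(x)+\frac{x^{(1)}+\hat v(x)}{\sigma-1}.$$

For $\sigma\ge2$, this function is convex in $x$ and nonincreasing in $\sigma$. It satisfies $Q(x,\sigma)\ge\|x\|$ and $Q(0,\sigma)\le4$.

(a) A step from the disc does not increase $Q(\cdot,\sigma_k)$. By induction, $\|x_k\|\le Q(x_k,\sigma_k)\le4$.

(b) Let $\|x_k\|\le4$ and $y=x_k+d_k$. If $Q(y,\sigma_k)\le Q(0,\sigma_k)$, then $\|y\|\le4$. Otherwise, $x_k-y$ is a positive multiple of a subgradient of $Q(\cdot,\sigma_k)$ at $y$, so $(x_k-y)^Ty>0$. Then $\|y\|<\|x_k\|$. In both cases the segment from $x_k$ to $y$ lies in the disc. □

**Remark.** The Euclidean measure cannot simply be replaced by the $l_1$ measure. Replace the first four constraints of (6.1) by $\psi_{25}\pm x^{(j)}\ge0$ and $\psi_{25}-1\ge0$. The linearized $l_1$ violation at the origin is $1+\|d\|_1$. The step is then zero for every $\sigma\ge1$ and every positive definite matrix.

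We finally relate the amplitude of the oscillation to the time spent near an infeasible minimizer.

**Theorem 6.2.** *Suppose that A1, A2 and Assumption B hold. Suppose also that $\nu$ has a density bounded below by a positive multiple of $(1+\|B\|)^{-q}$ on $\{B\succ\mu I\}$, for some $q>0$. Let $x^*$ be a strict local minimizer and an isolated stationary point of $P(\cdot,s)$, with $1/s<v(x^*)<v^{\max}$. Start LSNP at $x^*$ with $s_0=s$ and $\theta s=s+\delta$.*

*For every sufficiently small open ball $V$ centered at $x^*$ there are $C_1,C_2>0$ such that, for all small $\delta>0$, the first index $T$ with $x_T\notin V$ satisfies*

$$C_1\delta^{-2}\le\log E\,T\le C_2\delta^{-2}\log(1/\delta).$$

*The least value of $T$ over all choices of matrices lies between $C_1\delta^{-2}$ and $C_2\delta^{-2}$.*

**Proof.** Apply Lemma 3.3 at $x^*$ with $\bar\sigma=s+1$. Shrink $U$ to a closed ball on which $v>1/s$ and on which $x^*$ is the only minimizer and the only stationary point of $P(\cdot,s)$.

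By Lemma 3.1, if $V$ and $\delta$ are small, then $x+d\in U$ for all $x\in V$, all $\sigma\in[s,s+\delta]$ and all matrices. Thus every iteration before $T$ is a reversal. Test (2.3) is inactive, so Lemma 3.2(b) bounds the step lengths below. The positive constants $\kappa_i$ below do not depend on $\delta$.

*Upper bounds.* Choose a unit vector $u$ orthogonal to $\nabla f(x^*)$, and let $\Pi=I-uu^T$. For small $V$, $\|\Pi\nabla f\|$ is bounded away from zero on $V$. Since

$$(s+\delta)\nabla P(x,s)-s\nabla P(x,s+\delta)=\delta\nabla f(x),$$

at each $x\in V$ one of the two parameter values satisfies $\|\Pi\nabla P(x,\sigma)\|\ge2\kappa_1\delta$.

Suppose first that the current gradient $a=\nabla P(x_k,\sigma_k)$ satisfies $\|\Pi a\|\ge\kappa_1\delta$. Put $e=t(\|a\|u-a)$, where $t>0$ is small and fixed. Then

$$a^Te=-\frac{\|e\|^2}{2t},\qquad u^Te=t(\|a\|-a^Tu)\ge\frac{t\|\Pi a\|^2}{2\|a\|}\ge4\kappa_2\delta^2.$$

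The gradient of $P$ is bounded and Lipschitz on $U$. So for small $t$, the point $x_k+e$ lies in $U$ and satisfies (3.3). Lemma 3.3 realizes $e$ by a matrix of norm $O(\delta^{-4})$. By Lemma 3.1(b), all matrices within distance $\kappa_3\delta^2$ of it give a unit step with $u^Td_k\ge2\kappa_2\delta^2$.

Suppose next that $\|\Pi a\|<\kappa_1\delta$. By Lemma 3.1(c), all matrices within distance one of a large multiple of $\delta^{-2}I$ give $\|d_k\|\le\kappa_2\delta^2$. After such a step the other parameter value is in use. For small $\delta$, the next iteration is then of the first kind.

With these choices, every two iterations increase $u^Tx$ by at least $\kappa_2\delta^2$. Hence $V$ is left within $N=O(\delta^{-2})$ iterations, from any of its points. By the assumption on the density, each required set of matrices has probability at least $\delta^{\kappa_4}$. Thus $E\,T\le N\delta^{-\kappa_4N}$. This proves both upper bounds.

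*Lower bounds.* Let $H=P(\cdot,s)-P(x^*,s)$ and $H_k=H(x_k)$. Let $2h>0$ be the minimum of $H$ on $U\setminus V$. By (3.2) with $a=s$,

$$H_{k+1}\le H_k-\tfrac\eta2\alpha_k\Delta(x_k,\sigma_k,B_k)+\kappa_5\delta^2\qquad(k<T).$$

Since $H_0=0$ and $H_T\ge2h$, every choice of matrices has $T\ge2h/(\kappa_5\delta^2)$.

For small $\delta$, the quantity $\Delta(x,\sigma_k)$ is bounded away from zero on $\{x\in V:H(x)\ge h\}$. On this set, therefore, the subtracted term is at least some $\kappa_6$ whenever $\|B_k\|\le2\bar\mu$. That event has conditional probability at least $1/2$.

Put $\zeta=\log(4/3)/(\kappa_5\delta^2)$. If $k<T$ and $H_k\ge h$, then for small $\delta$

$$E\big(\exp(\zeta(H_{k+1}-H_k))\mid\mathcal F_k\big)\le\tfrac43\cdot\tfrac12\big(1+\exp(-\zeta\kappa_6)\big)\le1.$$

If $k<T$ and $H_k<h$, then $\exp(\zeta H_{k+1})\le\frac43\exp(\zeta h)$. Summing these estimates gives

$$E\exp(\zeta H_{\min\{k,T\}})\le1+\tfrac43\exp(\zeta h)\,E\,T.$$

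Let $k\to\infty$ and use Fatou's lemma and $H_T\ge2h$. We obtain $E\,T\ge\frac34(\exp(\zeta h)-1)$, which is the remaining bound. □

## 7. Conclusion

A non-monotone penalty parameter can change what a line search exact penalty method is able to solve. Under the hypotheses of Theorem 4.5, the penalty sequences that confine the iterates are exactly those in $\mathcal S$. Under Assumptions A and B, arbitrarily small reversals combined with random matrices almost surely remove the infeasible outcome from the global convergence theorem. No nondecreasing rule has this property.

The results concern the Euclidean penalty function and matrices that are not uniformly bounded above, so they do not apply to the method of [9] as it stands. They also do not establish practical efficiency: Theorem 6.2 shows that small oscillations with blind matrices are exponentially slow. It remains open whether larger oscillations and informed matrices give an efficient method on useful classes of problems.
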